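# Earth Mover's Privacy by Rounding and Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Fernandes, Dras and McIver that an $\epsilon d$-private mechanism, applied independently to the $N$ words of a bag, is $\epsilon N$-private for the Earth Mover's metric. Its known proof rests on the Birkhoff–von Neumann theorem. We give a short self-contained proof from two observations about bags. Rounding a flow down gives the theorem up to an error that does not depend on the length of the documents, and writing both documents out twice halves that error. The proof covers all pseudometrics and all measurable sets of outputs, with the original constant.

## 1 Introduction

A text can be disguised by replacing each word with a random word of similar meaning and then discarding the word order. Generalised differential privacy [4] measures the protection given to a single word. The main theorem of Fernandes, Dras and McIver [6, Thm. 1] turns this into a guarantee for the whole document, in terms of the Earth Mover's distance.

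The difficulty is that the mechanism acts on whole words, whereas the Earth Mover's distance may divide one word among several destinations. In [6] this is resolved by quoting the Birkhoff–von Neumann description of the doubly stochastic matrices [2]. The task we take up here is the following:

> Derive the privacy guarantee for bags directly from the definitions, without any theory of polytopes, matchings or linear programming.

We compare the Earth Mover's distance with the cost of pairing off whole words, using two facts.

**Rounding:** A flow can be turned into a pairing at an extra cost bounded in terms of which words occur, regardless of how often they occur.

**Doubling:** Pairing two copies of one document with two copies of another costs at least twice as much as pairing the originals.

Any excess of the pairing cost over the flow cost would therefore grow without limit under repeated doubling, while also staying bounded. So there is no excess. The closest earlier argument is Alon's proof that regular bipartite multigraphs have perfect matchings [1].

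In §2 we give the definitions and prove the two facts. In §3 we deduce the theorem and apply it to the mechanisms of [6]. In §4 we compare the proof with the alternatives and credit its ingredients.

Throughout, $\mathcal X$ is a measurable space whose elements we call words, $d:\mathcal X\times\mathcal X\to[0,\infty)$ is a pseudometric, and $\epsilon\ge0$. As in [6], $\mathbb D\mathcal A$ denotes the probability distributions on $\mathcal A$. A mechanism $K:\mathcal X\to\mathbb D\mathcal X$ is *$\epsilon d$-private* if

$$K(x)(A)\;\le\;e^{\epsilon d(x,y)}\,K(y)(A)\qquad\text{for all } x,y\in\mathcal X\text{ and measurable }A\subseteq\mathcal X. \tag{1}$$

## 2 Bags, pairings and Earth Moving

A *bag* is a finite multiset of words, and $\mathbb B\mathcal X$ is the set of bags. We write $\langle u_1,\dots,u_N\rangle$ for the bag with the listed occurrences, and $mb$ for the bag made of $m$ copies of $b$. In this section $b$ and $b'$ are any two bags of the same size $N\ge1$.

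**Definition 1 (Earth Mover's distance [6, 14]).** Let $b$ have distinct words $x_1,\dots,x_k$ with multiplicities $a_1,\dots,a_k$, and let $b'$ have distinct words $y_1,\dots,y_l$ with multiplicities $a'_1,\dots,a'_l$. A *flow* is a non-negative $k\times l$ matrix $F$ with

$$\sum_j F_{ij}=\frac{a_i}{N}\quad\text{and}\quad\sum_i F_{ij}=\frac{a'_j}{N}. \tag{2}$$

The distance $E_d(b,b')$ is the least value of $\sum_{i,j}F_{ij}\,d(x_i,y_j)$ over all flows.

Only relative frequencies appear in (2), so

$$E_d(mb,mb')\;=\;E_d(b,b')\qquad\text{for every integer } m\ge1. \tag{3}$$

**Definition 2 (Pairing cost).** A *pairing* of $b$ with $b'$ lists the bags as $b=\langle u_1,\dots,u_N\rangle$ and $b'=\langle v_1,\dots,v_N\rangle$, and pairs $u_r$ with $v_r$. Its cost is $\sum_r d(u_r,v_r)$. We write $P(b,b')$ for the least cost of a pairing.

### 2.1 Rounding and doubling

**Lemma 1 (Rounding).** *With the notation of Def. 1, put $C=kl\cdot\max_{i,j}d(x_i,y_j)$. Then*

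$$P(b,b')\;\le\;N E_d(b,b')+C.$$

*Proof.* Take an optimal flow $F$. For each $i,j$, pair $\lfloor NF_{ij}\rfloor$ occurrences of $x_i$ with as many occurrences of $y_j$. By (2) there are enough occurrences to do this, and these pairs cost at most $NE_d(b,b')$. The number of occurrences left in each bag is $\sum_{i,j}\bigl(NF_{ij}-\lfloor NF_{ij}\rfloor\bigr)<kl$. Pair them arbitrarily, at a cost of at most $C$. ∎

**Lemma 2 (Doubling).** $\;2P(b,b')\le P(2b,2b')$.

*Proof.* Take $N$ left vertices, one for each occurrence in $b$, and $N$ right vertices, one for each occurrence in $b'$. For each pair in a cheapest pairing of $2b$ with $2b'$, draw an edge between the two occurrences from which its members were copied. Every vertex of this bipartite multigraph has degree two, so it is a disjoint union of even cycles (a double edge counts as a cycle of length two). Colour the edges of each cycle alternately red and blue. Each colour meets every vertex once, so it is a pairing of $b$ with $b'$ and costs at least $P(b,b')$. ∎

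For example, let $b=\langle\text{storm},\text{harbour},\text{boat}\rangle$ and $b'=\langle\text{gale},\text{port},\text{ship}\rangle$. One pairing of $2b$ with $2b'$ consists of the six edges of the cycle

> storm – gale – harbour – port – boat – ship – storm.

Its red half is storm–gale, harbour–port, boat–ship. Its blue half is harbour–gale, boat–port, storm–ship.

## 3 From word privacy to Earth Mover's privacy

Given $K:\mathcal X\to\mathbb D\mathcal X$, let $K^\star:\mathbb B\mathcal X\to\mathbb D(\mathbb B\mathcal X)$ apply $K$ independently to each occurrence in a bag. Written out, this means

$$K^\star(\langle u_1,\dots,u_N\rangle)(Z)\;=\;\int\!\cdots\!\int \mathbf 1_Z(\langle z_1,\dots,z_N\rangle)\;K(u_1)(dz_1)\cdots K(u_N)(dz_N). \tag{4}$$

Here $Z$ is any *measurable* set of bags, that is, one for which the integrand is measurable on $\mathcal X^N$. For a countable discrete vocabulary every set qualifies, and the integrals are sums. The integrand is symmetric, so the input bag may be listed in any order.

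**Theorem 1 ([6, Thm. 1]).** *Let $K$ be $\epsilon d$-private. For all bags $b,b'$ of size $N$ and all measurable $Z\subseteq\mathbb B\mathcal X$,*

$$K^\star(b)(Z)\;\le\;e^{\epsilon N E_d(b,b')}\,K^\star(b')(Z).$$

*Proof.* List $b=\langle u_1,\dots,u_N\rangle$ and $b'=\langle v_1,\dots,v_N\rangle$ according to a cheapest pairing. By (1), each measure $K(u_r)$ is at most $e^{\epsilon d(u_r,v_r)}K(v_r)$. Substituting these bounds into (4), whose integrand is non-negative, gives

$$K^\star(b)(Z)\;\le\;e^{\epsilon P(b,b')}\,K^\star(b')(Z). \tag{5}$$

Now let $m$ be a power of two. The bags $mb,mb'$ have size $mN$. They have the same distinct words as $b,b'$, and hence the same constant $C$. Therefore

$$
\begin{array}{cll}
 & P(b,b') & \\[2pt]
\le & P(mb,mb')/m & \qquad\text{“Lem. 2, applied }\log_2 m\text{ times”}\\[2pt]
\le & \bigl(mN\,E_d(mb,mb')+C\bigr)/m & \qquad\text{“Lem. 1 for }mb,\,mb'\text{”}\\[2pt]
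= & N E_d(b,b')+C/m. & \qquad\text{“(3)”}
\end{array}
$$

Letting $m\to\infty$ gives

$$P(b,b')\;\le\;N E_d(b,b'), \tag{6}$$

and the theorem follows from (5). ∎

The proof is now complete. The next two subsections give an application and a converse.

### 3.1 The mechanisms for vectors and for text

Let $\epsilon>0$, and let $L:\mathbb R^n\to\mathbb D\mathbb R^n$ add the noise $ru$ to its input. Here $u$ is a uniform unit vector, and $r\ge0$ is independent of $u$ with Gamma density proportional to $r^{n-1}e^{-\epsilon r}$. Algorithm 1 of [6] is $L^\star$.

Let $\mathit{Vec}:\mathcal S\to\mathbb R^n$ be a word embedding, and let $\rho:\mathbb R^n\to\mathcal S$ be a measurable decoding map, such as "nearest word" with a fixed rule for ties. Define $T(w)(A)=L(\mathit{Vec}(w))(\rho^{-1}A)$. With nearest-word decoding, Algorithm 2 of [6] is $T^\star$.

**Corollary 1 ([6, §§4–5]).** *On bags of size $N$, the inequality of Thm. 1 holds for $L^\star$ with $d(x,y)=\|x-y\|$, the Euclidean distance. It holds for $T^\star$ with $d(w,w')=\|\mathit{Vec}(w)-\mathit{Vec}(w')\|$.*

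*Proof.* The sphere of radius $r$ has area proportional to $r^{n-1}$, so $L(x)$ has density $c\,e^{-\epsilon\|z-x\|}$ at $z$, with $c$ independent of $x$. The triangle inequality gives

$$e^{-\epsilon\|z-x\|}\;\le\;e^{\epsilon\|x-y\|}\,e^{-\epsilon\|z-y\|}.$$

Integrating over $A$ proves (1) for $L$, and integrating over $\rho^{-1}A$ proves (1) for $T$. Apply Thm. 1. ∎

### 3.2 Why pairings appear

Thm. 1 does not mention pairings, so one might hope to shorten the proof by settling for something weaker than (6). In fact the statement of the theorem implies (6), as we now show.

Restrict $\mathcal X$ to the $q$ distinct words occurring in $b$ or $b'$. Let $\delta$ be the least positive distance between them; if there is none, (6) is trivial. For $t>0$ take the exponential mechanism [12]

$$K(x)\{z\}=e^{-t\,d(x,z)}/S(x),\qquad S(x)=\sum_z e^{-t\,d(x,z)}\in[1,q].$$

We have $K(x)\{z\}\le q\,e^{t\,d(x,y)}K(y)\{z\}$, and $K(x)=K(y)$ when $d(x,y)=0$. So $K$ is $(t+\gamma)d$-private, where $\gamma=(\ln q)/\delta$.

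Each word is left unchanged with probability at least $1/q$, so $K^\star(b)\{b\}\ge q^{-N}$. The bag $b$ has at most $N!$ listings, so $K^\star(b')\{b\}\le N!\,e^{-tP(b,b')}$. Thm. 1 with $Z=\{b\}$ therefore gives

$$q^{-N}\;\le\;N!\;e^{(t+\gamma)NE_d(b,b')-tP(b,b')}\qquad\text{for every } t>0.$$

Letting $t\to\infty$ forces (6). Thus every proof of Thm. 1 yields a proof of (6).

## 4 Related Work

*Earth Mover's privacy.* Thm. 1 and Cor. 1 are due to Fernandes, Dras and McIver [6]. Their proof quotes the Birkhoff–von Neumann theorem and deduces from it that some optimal flow is a permutation. It then introduces a mechanism on vectors, quotes a composition bound for that mechanism, and expands the probability of a single output bag as a sum over its distinct orderings.

Our step (5) is the standard composition and post-processing argument [5], written as one substitution. It handles an arbitrary event at once. This matters for $L^\star$, under which every single output bag has probability zero.

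Imola, Roy Chowdhury and Chaudhuri [10] obtain better parameters for approximate privacy by analysing the effect of shuffling. They too take the existence of an optimal permutation from Birkhoff–von Neumann [10, Lem. 2.1]. We know of no earlier proof of Thm. 1 that does without that theorem.

*Flows and assignments.* Inequality (6) is classical: it is the optimisation form of Birkhoff's theorem [2]. The proof in [6] could be made self-contained by inserting any of the known arguments for it. The familiar ones are of three kinds.

- Decomposition proofs first establish the Hall–König matching theorem, and then subtract permutation matrices one at a time.
- Extreme-point proofs reduce to a vertex of the polytope of flows. They find a cycle among the fractional entries, and perturb along it while preserving feasibility. See Hurlbert's short proof [9] and the recent accounts of Peyré [13] and Vayer [16].
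- Dual proofs construct potentials certifying that a cheapest pairing is also a cheapest flow. Brezis [3] gives an elementary one.

The proof above needs no matching theorem, extreme points, perturbations or potentials. The flow is used once, to take integer parts. The only combinatorial fact is that a bipartite graph of degree two consists of even cycles. The argument also works directly with the $k\times l$ flows of Def. 1, so bags with repeated words need no conversion to square doubly stochastic matrices. These are the respects in which we claim it is simpler.

*Halving arguments.* The ingredients are old. The colouring in Lem. 2 is the degree-two case of König's decomposition of regular bipartite graphs [11]. Gabow [7] used Euler partitions to halve bipartite multigraphs repeatedly. Alon [1] finds a perfect matching by raising the degree to a power of two with the help of a few unwanted edges, and then halving until those edges disappear. Our derivation of (6) is a weighted form of that idea, with the leftover pairs of Lem. 1 as the unwanted edges. Since we double the bags themselves, only degree two ever occurs and no Euler tours are needed.

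Hosseini and Steinerberger [8] also replicate points in a transport problem, in order to apply Birkhoff's theorem to sets of unequal size. Removing an error term by applying an estimate to many copies of its input is a standard amplification device, described by Tao [15].

## 5 Conclusions

We have proved the Earth Mover's privacy theorem at full strength from its definitions. Privacy for words gives privacy along any pairing. Rounding brings the cheapest pairing within a constant of the cheapest flow, and doubling removes the constant.

The proof of Thm. 1 uses neither the symmetry of $d$ nor the triangle inequality, and it does not require the outputs of $K$ to be words. The theorem therefore holds unchanged for any cost $d:\mathcal X\times\mathcal X\to[0,\infty)$ and any measurable output space.
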